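# Learning Bayesian Networks with an Optimal Number of Information Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Greiner, Kelly, Bell and Liu showed that $O(N^4)$ mutual-information tests recover an $N$-variable Bayesian network when the model is monotone DAG-faithful, a condition later found to exclude nearly every graph. We give a deterministic algorithm that uses at most $4N^2$ tests. It is correct on every monotone DAG-faithful model. For every DAG on variables with bounded domains, whatever its in-degree, it is also correct on all but a negligible fraction of the parameter space. If a test may involve a set of variables, then $O(M\log(N^2/M))+N^{1+o(1)}$ one-bit tests suffice for a network with $M$ arcs and random tables. The first bound is optimal up to a constant factor, and so is the second when $M\ge N^{1+\delta}$, even among learners that are given the node ordering.

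**Keywords:** Bayesian networks, structure learning, conditional independence test, query complexity, monotone DAG faithfulness, information theory

## 1 Introduction

A dependency-analysis learner reconstructs a Bayesian network by testing which variables carry information about which others. Cheng *et al.* (2002) proposed using the numerical value of each conditional independence (CI) test. Their main result (their Theorem 3) is that $O(N^4)$ such tests recover the essential graph of any *monotone DAG-faithful* model. They conjectured that most faithful models are monotone. Three problems remain:

- *A restrictive assumption.* Chickering and Meek (2006) showed that monotonicity conflicts with faithfulness except on very special graphs, which $O(N^2)$ ordinary tests already identify. Even $x\to z\to y$ is excluded.
- *Exponential cost without it.* Learners that only ask whether an independence holds need a number of tests exponential in the in-degree [Mokhtarian *et al.*, 2021], or in the size of the largest undirected clique of the essential graph [Franquesa Monés *et al.*, 2026].
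- *The price of an unknown ordering.* Given a correct node ordering, $O(N^2)$ tests suffice for every faithful model. One would like to know how much more a typical model costs without one.

We show that it costs only a constant factor more. Our algorithm *DPS* (Draft, Peel, Select) uses at most $4N^2$ CI tests. It succeeds on every model covered by the theorem of Cheng *et al.* On **every** DAG, it also succeeds with probability $1-N^{-\omega(1)}$ when the tables are random, for example uniform. Its main component, *Peel*, can instead be run with one-bit tests on sets of variables. The number of tests is then proportional to the number of bits needed to write the graph down, plus a nearly linear term. We prove matching lower bounds.

Section 2 fixes the setting, and Section 3 describes learning by elimination. Section 4 presents *Peel*, and Section 5 presents *DPS*. Section 6 gives the lower bounds, Section 7 discusses earlier work, and Section 8 lists open problems. The appendices contain the proofs.

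Like the theorem they improve, our results count tests in the large-sample limit. They bound neither the size of a condition-set nor the amount of data needed.

## 2 Learning from Information Tests

Let $G$ be a DAG with node set $V$, $N$ nodes and $M$ arcs. We write $Pa(v)$ for the parents of $v$, $d(v)=|Pa(v)|$, and $Fam(v)=Pa(v)\cup\{v\}$ for its *family*. The table of $v$ has one *row*, a distribution on the values $0,1,\dots$ of $v$, for each configuration of $Pa(v)$. The tables define a joint distribution $P$. Entropy $H$ and mutual information $I$ are in nats. For $W\subseteq V$, the induced subgraph is $G_W$, its parent sets and families are $Pa_W$ and $Fam_W$, and the marginal distribution is $P_W$. A minus sign denotes set difference.

A DAG is an *I-map* of $P$ if its d-separations are independences of $P$. If the converse holds too, $P$ is *faithful* to it. Two DAGs are *equivalent* if they have the same d-separations. This happens exactly when they share a skeleton and v-structures, that is, an *essential graph* [Verma and Pearl, 1990].

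### 2.1 Tests and Blankets

**Definition 1:** *CI test, threshold test.* A **CI test** returns the number $I(x;y\mid C)$ for distinct nodes $x,y\notin C$, or the number $I(x;x)=H(x)$. A **threshold test** returns one bit: whether $I(x;A\mid C)>t$, for a chosen node $x$, node sets $A,C$ and number $t$. The choice $A=\{x\}$ compares $H(x\mid C)$ with $t$. □

CI tests are the tests of Cheng *et al.*, with the $N$ one-variable entropies included.

**Definition 2:** *Blanket, solid set.* The **blanket** of $v$ in $W$ is
$$B_W(v)=\{v\}\cup\{u\in W-v:\ I(u;v\mid W-u-v)>0\}.$$
A set $Z$ is **solid** if $I(x;y\mid Z-x-y)>0$ for all distinct $x,y\in Z$. □

Suppose $P$ is faithful to $G$. By the intersection property of d-separation, $v$ is independent of $W-B_W(v)$ given $B_W(v)-v$. If also $P_W$ is faithful to $G_W$, then $B_W(v)$ is the union of the families in $G_W$ of $v$ and its children [Pearl, 1988].

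### 2.2 Input, Output and Assumptions

The learner receives exact answers to its tests and must output the essential graph. Fix constants $r\ge2$, $\Lambda\ge1$ and $0<\kappa\le1$, and put $\ell=\lceil\ln N\rceil$.

**Definition 3:** *Diffuse law, random network.* A law $\mu$ on a probability simplex is **diffuse** if $\mu(S)\le\Lambda\,\mathrm{vol}(S)^\kappa$ for every measurable $S$, where vol is the uniform probability measure. A **random network** on $G$ satisfies the assumptions of Table 1. □

| | Assumption |
|---|---|
| 1 | Each variable has between 2 and $r$ values. |
| 2 | All rows are drawn independently, each from a diffuse law. |
| 3 | Each node $v$ has a diffuse *nominal law* $\mu_v$. The learner knows $h_v=\mathbb E_{p\sim\mu_v}H(p)$ and $g_v=H(\mathbb E_{p\sim\mu_v}p)$. |
| 4 | If $d(v)\ge\ell^2$, the rows of $v$ have law $\mu_v$. The laws of all other rows are arbitrary and unknown. |

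*Table 1: Assumptions*

The graph is arbitrary, and the learner is not told any in-degree. The basic example is the uniform measure on the whole parameter space. There a node with $k$ values has $h_v=\frac12+\dots+\frac1k$ and $g_v=\ln k$. Every fixed Dirichlet law is diffuse for suitable $\Lambda,\kappa$, by Hölder's inequality.

A probability is *negligible* if it is $N^{-\omega(1)}$, uniformly over graphs and laws. All implied constants depend only on $r,\Lambda,\kappa$.

## 3 Simple Learning by Elimination

To *eliminate* $v$ from $W$ is to record $B_W(v)-v$ as the parents of $v$ and then delete $v$ from $W$. For a faithful model, eliminating all of $V$ in any order produces an I-map [Pearl, 1988], using $\binom N2$ CI tests. If a correct ordering is given, we can always eliminate a sink, and the result is $G$.

Without an ordering, independences cannot distinguish sinks from the following nodes.

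**Definition 4:** *Tower, pseudo-sink, damaged node.* A **tower** with **base** $Z$ in a DAG is a nonempty sequence $y_1,\dots,y_k$ in which the parent set of each $y_i$ is $Z\cup\{y_1,\dots,y_{i-1}\}$. Its **span** is $Z\cup\{y_1,\dots,y_k\}$. A node $v$ is a **pseudo-sink** of $G_W$ if $v$, followed by all its children in topological order, is a tower of $G_W$. A node $y\in W$ is **damaged** if $Pa_W(y)\ne Pa(y)$. □

Every sink is a pseudo-sink, and eliminating only pseudo-sinks produces a DAG equivalent to $G$ (Lemma 1.1). However, eliminating a pseudo-sink damages its children. Their tables become mixtures of the original rows, so what we knew about their entropies no longer applies.

## 4 The Order-Free Algorithm: *Peel*

### 4.1 Overall Algorithm

The algorithm uses
$$\varepsilon=N^{-3},\qquad D=\left\lceil \ln N/\sqrt{\ln\ln N}\right\rceil,$$
and two constants $\tau$ and $K$, fixed in Appendix A.2. Call $v$ **flat** if $-e^{-\ell^7}<H(v)-g_v\le e^{-\ell^7}$. The marginal of a node is an average of its rows, so flatness signals that the node has many parents.

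> ***Peel***
> 1. Set $W:=V$ and $Pool:=\emptyset$. Find the flat nodes. Call *Ready*$(v)$ for every $v$.
> 2. While $W\neq\emptyset$:
>    - Choose $u\in W$ whose latest call to *Ready* returned true. If there is none, fail.
>    - Compute $B=B_W(u)$ and eliminate $u$.
>    - Call *Ready*$(v)$ for each $v\in B-u$.
> 3. Return the recorded DAG.

**Theorem 1:** For a random network on any DAG $G$, the following holds except with negligible probability. *Peel* returns a DAG equivalent to $G$. It can be run with $O(M\log(N^2/M))+N^{1+o(1)}$ threshold tests, or with at most $3N^2$ CI tests. □

The first term is read as 0 when $M=0$. The computation outside the tests takes polynomial time.

### 4.2 Determine if a Node is Ready

#### 4.2.1 Subroutine *Ready*

> ***Ready***$(v)$
> 1. If $v$ is flat, return whether $H(v\mid W-v)>h_v-e^{-\ell^5}$.
> 2. If $H(v\mid W-v)\le e^{-\ell^2}$, return false.
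> 3. List the members of $F=B_W(v)$. Return false as soon as more than $\ell^8$ are found.
> 4. If $|F|>\ell^2$ and $H(v\mid W-v)\le h_v-\varepsilon$, return false.
> 5. Return *PseudoSink*$(v,F)$.

For a flat node, $H(v\mid Pa(v))$ is extremely close to $h_v$, and a remaining child lowers the conditional entropy by a detectable amount. Step 1 therefore recognizes an undamaged flat sink with one test.

Step 2 saves work. A node with many flat children is almost determined by them, and need not be examined until most of them are gone.

#### 4.2.2 Subroutine *PseudoSink*

A node $v$ fails to be a pseudo-sink exactly when some non-solid set $Z$ satisfies $v\in Z\subseteq B_W(v)$. Trying every $Z$ is too expensive, even for the blankets that pass step 3. We use entropies to produce a short list.

> ***PseudoSink***$(v,F)$
> 1. For each $U\subseteq F$ with $|U|\le K$:
>    - Set $C:=F$. While some $x\in C-U$ has $H(x\mid C-x)>\tau$, delete $x$ from $C$.
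>    - List $F-U$ and $C-U$. If either has at most $D$ members, list all its subsets too.
>    - Add every listed set that is not solid to $Pool$.
> 2. Return true if no $Z\in Pool$ satisfies $v\in Z\subseteq F$, and false otherwise.

The pool persists between calls. A set that damage has made hard to find will already have been listed, before the damage occurred.

### 4.3 Confining the Damage

Step 1 of *Ready* is reliable only if flat nodes are never damaged. This is the main difficulty. A learner that accepts every pseudo-sink can consume a network from its source end, damaging larger and larger families as it goes.

Step 4 prevents this. It still allows some non-sinks to be eliminated, but such eliminations can hardly increase the *excess*
$$\Phi(F)=H(F)-\sum_{z\in F}h_z$$
of a large family $F$. The excess of a damaged node's family therefore stays $O(\ell^2)$. On the other hand, every member of that family beyond the first $\ell^2$ adds a positive constant to its excess. So damaged nodes have $O(\ell^2)$ parents, far fewer than flat nodes have (Lemma 1.7).

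## 5 The Three-Phase Algorithm: *DPS*

### 5.1 The Algorithm

> ***DPS***
> 1. *Draft.* For each $v$, count the nodes $u\neq v$ with $I(u;v)>0$. Eliminate the nodes in decreasing order of this count.
> 2. *Peel.* Run *Peel* from the beginning. Abandon it if it fails or would exceed $3N^2$ CI tests.
> 3. *Select.* Among the DAGs obtained, take one with the fewest arcs and return its essential graph.

**Theorem 2:** On every DAG-faithful model, *DPS* uses at most $4N^2$ CI tests. It returns the correct essential graph

(a) for every monotone DAG-faithful model, and

(b) except with negligible probability, for a random network on any DAG. □

### 5.2 Discussion

Under the uniform law, part (b) says that on each DAG, all but a negligible fraction of the parameterizations can be learned with $4N^2$ tests. The conclusion that Cheng *et al.* wanted from their conjecture is therefore true, with a smaller exponent, although the conjecture is false.

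The nominal laws need to be accurate only at nodes whose tables have superpolynomial size. For networks of polynomial size, an adversary may choose a different diffuse law for every row and reveal none of them.

The guarantees for random networks are asymptotic. The powers of $\ell$ were chosen to keep the proofs short, and $N$ must be very large before the bounds take effect. We make no empirical claim.

## 6 Lower Bounds

**Theorem 3:** Take binary variables with uniformly random tables, and let $1\le M\le\binom N2$. Suppose a learner, possibly randomized, is given a correct node ordering and succeeds with probability at least $1/2$ on every DAG with at most $M$ arcs. In the worst case it needs

(a) at least $N(N-1)/8-1$ tests, if it uses CI tests;

(b) $\Omega(M\log(N^2/M))$ tests, if it uses one-bit tests of any kind. □

Thus Theorem 2 is optimal up to a constant factor. So is the threshold bound of Theorem 1, whenever $M\ge N^{1+\delta}$ for a fixed $\delta>0$.

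## 7 Related Work

### 7.1 Dependency Analysis Based Methods

In Table 2, $d$ is the maximum in-degree and $s$ is the size of the largest undirected clique of the essential graph.

| Algorithm | Requirement beyond faithfulness | CI tests |
|---|---|---|
| TPDA-Π [Cheng *et al.*, 2002] | node ordering | $O(N^2)$ |
| SLA, TPDA [Cheng *et al.*, 2002] | monotonicity | $O(N^4)$ |
| Chickering and Meek (2006) | a graph compatible with monotonicity | $O(N^2)$ |
| MARVEL [Mokhtarian *et al.*, 2021] | none | $O(N^2+Nd^22^d)$ |
| GAS [Franquesa Monés *et al.*, 2026] | none | $N^{O(s)}$ |
| *DPS* | monotonicity, or any DAG with random tables | $4N^2$ |

*Table 2: Numbers of CI tests*

MARVEL and GAS are correct for every faithful parameterization, whereas *DPS* allows a negligible exceptional set. Their authors prove lower bounds of $\Omega(N^2+Nd2^d)$ and $2^{\Omega(s)}$ for tests that report only whether an independence holds. Random tables do not help such tests, because the answers depend on the graph alone.

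MARVEL is the closest algorithm to ours. We take from it the scheme of recursive elimination guided by blankets, with exhaustive search inside small sets. Our selection phase uses the sparsest-ordering principle of Raskutti and Uhler (2018).

### 7.2 Variance and Entropy Based Methods

Recognizing a sink by its residual uncertainty is a known idea. Ghoshal and Honorio (2018) use variances in linear models. Feigenbaum *et al.* (2024) use quadratically many conditional entropies, assuming injective noise whose entropies are known or monotone. Step 1 of *Ready* is a test of this type. Gao and Aragam (2021) work from the sources under a condition that generalizes equal conditional entropies, and obtain finite-sample guarantees.

These methods place a condition on the entropy or variance at every node. With random tables, the conditional entropy of a node with few parents is unpredictable. Handling such nodes without spoiling the entropy test elsewhere is the purpose of Sections 4.2.2 and 4.3.

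We also use two standard tools: binary splitting from group testing [Du and Hwang, 2000], and the Bhattacharyya bound from random coding [Gallager, 1968].

## 8 Future Work and Conclusion

### 8.1 Future Work

1. Do $O(N^2)$ CI tests suffice when the laws of the very large tables are also unknown?
2. Can the term $N^{1+o(1)}$ in Theorem 1 be reduced to $O(N\log N)$?
3. Is there a version of *Peel* with moderate constants and finite-sample guarantees?

### 8.2 Conclusion

Quantitative tests recover a typical Bayesian network on any DAG with $\Theta(N^2)$ CI tests in the worst case, the same order that is needed when the ordering is known. The algorithm that achieves this also covers every monotone DAG-faithful model.

## Appendix A: Proofs

Sections A.1–A.4 prove Theorem 1, and assume that $N$ is sufficiently large. Fix a topological order $<$ of $G$.

### A.1 Towers and Pseudo-Sinks

In this section $P$ is faithful to $G$, and $W$ is obtained from $V$ by eliminating pseudo-sinks one at a time.

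**Lemma 1.1** $P_W$ is faithful to $G_W$, and nodes of $W$ have the same ancestor relations in $G_W$ as in $G$. Every family of $G_W$ is solid. If $v$ is a pseudo-sink, every $Z$ with $v\in Z\subseteq B_W(v)$ is solid. When $W=\emptyset$, the recorded DAG is equivalent to $G$.

*Proof:* Assume the first sentence for $W$, and let $v$ be a pseudo-sink. Reversing an arc $x\to y$ with $Pa(y)=Fam(x)$ gives an equivalent DAG [Chickering, 1995]. This applies in turn to the arcs from $v$ to its children, taken in order. So $G_W$ is equivalent to $G_{W-v}$ with $v$ attached as a sink whose family is $B_W(v)$. Deleting a sink preserves faithfulness. Ancestor relations are preserved because each parent of $v$ is a parent of each child of $v$. This proves the first sentence by induction.

In any DAG to which $P_W$ is faithful, a subset of the family of $y$ that contains $y$ is solid: any two members are adjacent or are joined by the open collider $y$. This gives both claims about solid sets.

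Finally, attaching a sink with the same parents to two equivalent DAGs keeps them equivalent. The last claim follows by induction from the last eliminated node backwards. □

**Lemma 1.2** Suppose $v$ is not a pseudo-sink and $F=B_W(v)$ is solid. Then $F$ is the span of a tower of $G_W$ whose base contains $v$ and is not solid.

*Proof:* Write $F=\{z_1<\dots<z_m\}$, $v=z_j$ and $Z_t=\{z_1,\dots,z_t\}$. We claim that if $t\ge j$ and $Z_t$ is solid, then $Z_t=Fam_W(z_t)$.

Suppose $z_t$ is neither $v$ nor a child of $v$. In the ancestral set $\{x\in W:x\le z_t\}$, the families of $v$ and its children lie inside $Z_t-z_t$. Hence $v$ and $z_t$ are independent given the rest of $Z_t$, a contradiction. So $z_t$ is $v$ or a child of $v$, and $Fam_W(z_t)\subseteq Z_t$. Any further member of $Z_t$ would be independent of $z_t$ given the others, by the local Markov property. This proves the claim.

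If $Z_j,\dots,Z_m$ were all solid, $v$ would be a pseudo-sink. Take the largest $t\ge j$ with $Z_t$ not solid. Then $z_{t+1},\dots,z_m$ is the required tower. □

**Lemma 1.3** Let a tower of $G_W$ have span $F$ and a non-solid base $Z$. Then $Z$ is the base of a tower of $G$ whose span is either $F$ or the blanket, at its elimination, of a node that was eliminated while it had a child.

*Proof:* We use induction on the number of eliminations. Let the tower be $y_1,\dots,y_k$. If no $y_i$ is damaged, it is a tower of $G$.

Otherwise, let $u$ be the most recently eliminated parent of any $y_i$, and let $W'$ be the current set just before $u$ was eliminated. Then $Pa_{W'}(y_j)-u=Pa_W(y_j)$ for all $j$. Let $i$ be least with $u\to y_i$. In $G_{W'}$, the node $w_0=u$ and its children $w_1,\dots,w_n$ form a tower, and $y_i=w_a$ for some $a\ge1$. Thus
$$Fam_{W'}(w_{a-1})=Z\cup\{y_1,\dots,y_{i-1},u\}.$$

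Suppose $a\ge2$. Then $w_{a-1}$ is a child of $u$, so it lies in $Z$ by the choice of $i$. It is therefore a parent of $y_1$, and acyclicity forces $i=1$. But then $Z=Fam_W(w_{a-1})$ is solid, a contradiction.

So $a=1$. Now $y_1,\dots,y_{i-1},u,w_1,\dots,w_n$ is a tower of $G_{W'}$ with base $Z$ and span $B_{W'}(u)$. Apply the induction hypothesis to it. □

### A.2 Properties of Random Networks

A coordinate of a diffuse row $p$ falls in a given interval of length $t$ with probability $O(t^\kappa)$. Also $H(p)\ge1-\max_a p(a)$. Hence there are constants $\tau,\beta>0$ such that independent diffuse rows $p,q$ of one table satisfy
$$\Pr[H(p)\le t]=O(t^\kappa),\qquad \mathbb E H(p)\ge2\tau,\qquad \mathbb E(p(0)-q(0))^2\ge8\beta. \tag{A.1}$$
Since $\sum_a\sqrt{p(a)q(a)}\le1-(p(0)-q(0))^2/8$, we get
$$\mathbb E\sum_a\sqrt{p(a)q(a)}\le1-\beta. \tag{A.2}$$
Choose $K$ with $r(1-\beta)^K\le\tau/2$, and put $\gamma=\beta\tau^2/r^2$.

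Let $a_m$ be the supremum of $\mathbb E\sum_a p(a)^m$ over diffuse rows. The sum is at most $(\max_a p(a))^{m-1}$, so $a_2<1$. Splitting according to whether the maximum exceeds $1-m^{-1/2}$ gives $a_m=O(m^{-\kappa/2})$.

**Lemma 1.4** For every $R\subseteq V$, we have $\mathbb E\sum_\rho P(R=\rho)^m\le a_m^{|R|}$.

*Proof:* The left side is the probability that $m$ records from one random network agree on $R$. Generate the tables and records together, in topological order. At each node, the past selects rows $p_1,\dots,p_m$, possibly repeated, of a fresh table. The records agree there with conditional probability $\mathbb E\sum_a\prod_jp_j(a)$. This is at most $a_m$ by the arithmetic–geometric mean inequality. □

**Lemma 1.5** Let $R$ consist of at least $D-1$ common parents of the nodes of a set $Y$. For each configuration $\rho$ of $R$, let $f_\rho\in[0,\ln r]$ depend only on the tables outside $Y$ and on those rows of nodes in $Y$ whose parent configuration extends $\rho$. Fix $\eta>0$. Except with negligible probability, $\sum_\rho P(\rho)f_\rho$ is within $\eta$ of its conditional mean given the tables outside $Y$.

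*Proof:* Take $m=\lceil\sqrt{\ln N}\rceil$. By Lemma 1.4 and Markov's inequality,
$$\Pr\Big[\max_\rho P(\rho)>(\ln N)^{-2}\Big]\le(\ln N)^{2m}a_m^{D-1}=e^{-\Omega(\ln N\sqrt{\ln\ln N})}.$$
No node of $Y$ is an ancestor of a node of $R$. So fixing the tables outside $Y$ fixes the weights $P(\rho)$, and makes the $f_\rho$ independent. Outside the displayed event, $\sum_\rho P(\rho)^2\le(\ln N)^{-2}$. Hoeffding's inequality then bounds the failure probability by $2\exp(-2\eta^2\ln^2N/\ln^2r)$. □

**Proposition 1.1** Except with negligible probability, $P$ is faithful to $G$ and all of the following hold.

- **(R1)** $H(v\mid Pa(v))>e^{-\ell^2}$ for every $v$. If $d(v)\ge D$, then $H(v\mid Pa(v))>\tau$.
- **(R2)** $|H(v\mid Pa(v))-h_v|$ is less than $\varepsilon$ if $d(v)\ge\ell^2$, and less than $e^{-\ell^5}$ if $d(v)\ge\ell^6$.
- **(R3)** Nodes with $d(v)\ge\ell^8$ are flat. Nodes with $d(v)<\ell^6$ are not.
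- **(R4)** If a tower of $G$ has length $K$, span $S$ and base $Z$ with $|Z|\ge D$, then $H(x\mid S-x)\le\tau$ for all $x\in Z$.
- **(R5)** If $S$ is the union of the families of $\ell^3$ children of $v$, each with at least $\ell^6$ parents, then $H(v\mid S-v)\le e^{-\ell^2}$.
- **(R6)** If $x\to w$, $d(w)\ge\ell^2$ and $H(x\mid Pa(w)-x)\ge\tau$, then $I(x;w\mid Pa(w)-x)\ge\gamma$.
- **(R7)** Let $v\to w$, and let $A\subseteq Pa(w)-v$ contain no descendant of $v$. If $A=Pa(w)-v$ or $d(w)\le\ell^3$, then $I(v;w\mid A\cup Pa(v))>2e^{-\ell^5}$.

*Proof:* Unfaithful tables have Lebesgue measure zero [Meek, 1995], so $P$ is almost surely faithful and positive. We will use the following *averaging bound*, a case of Markov's inequality. If fixed weights sum to 1 and each index is bad with probability at most $\delta$, then the bad indices weigh at most $1/2$, except with probability $2\delta$.

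*(R1).* The entropy $H(v\mid Pa(v))$ is an average of row entropies, with weights independent of the table of $v$. The first claim follows from (A.1), with $t=2e^{-\ell^2}$, and the averaging bound. The second follows from Lemma 1.5 with $Y=\{v\}$ and $\eta=\tau/2$.

*(R2).* Given the other tables, the same average has mean $h_v$ and variance at most $(\ln r)^2\sum_\rho P(Pa(v)=\rho)^2$. By Lemma 1.4, its mean squared deviation from $h_v$ is $e^{-\Omega(d(v))}$. Apply Chebyshev's inequality.

*(R3).* If $d(v)\ge\ell^8$, the same argument puts each coordinate of the marginal of $v$ within $e^{-\Omega(\ell^8)}$ of the mean row. Entropy is Hölder continuous with exponent $1/2$, so $v$ is flat.

If $d(v)<\ell^6$, fix the other tables. Some row $p$ has weight $\alpha\ge r^{-\ell^6}$ in the marginal. Fix the remaining rows too. Along any line that moves mass between $p(0)$ and $p(1)$, the second derivative of $H(v)$ is at most $-\alpha^2$. So the part of that line where $|H(v)-g_v|\le t$ has length $O(\sqrt t/\alpha)$. By Fubini's theorem and diffuseness, the event has probability $O((\sqrt t/\alpha)^\kappa)$. This is negligible for $t=e^{-\ell^7}$.

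*(R4) and (R5).* Let $T$ be a set of children of $v$, and let $S$ be the union of their families. For a record and a nonzero cyclic shift $s$ of the values of $v$, define
$$\lambda_s=\prod_{w\in T}\frac{P(w\mid Pa(w),\text{ with the value of }v\text{ shifted by }s)}{P(w\mid Pa(w))}.$$
Then $\mathbb E_P\lambda_s=1$, since $P\lambda_s$ is the distribution of another network. Given the values of $S-v$, guess each value of $v$ with probability proportional to the product of the corresponding table entries of $T$. The true value receives probability $1/(1+\sum_s\lambda_s)$. Gibbs' inequality and $\ln(1+t)\le\sqrt t$ give
$$H(v\mid S-v)\le X:=\mathbb E_P\sum_s\sqrt{\lambda_s}. \tag{A.3}$$
The same holds conditionally on any configuration of a subset of $S-v$.

For (R4), let $T=Y$ be the tower, $v=x$, $R=Z-x$ and $f_\rho=H(x\mid R=\rho,Y)$. Generate the tables and values of $Y$ in order. By (A.2), each factor of $\sqrt{\lambda_s}$ has conditional mean at most $1-\beta$. So $f_\rho$ has conditional mean at most $r(1-\beta)^K\le\tau/2$, and Lemma 1.5 applies with $\eta=\tau/2$. A tower of length $K$ is determined by its last node, so there are at most $N^2$ cases.

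For (R5), let $k=|T|=\ell^3$ and $m=\ell^2$. Expand $X^m$ using $m$ independent records and one shift for each, which gives at most $r^m$ terms. Let $E_w$ be the event that the records are pairwise different on $Pa(w)-v$. It is determined before the table of $w$ is drawn. On $E_w$, the $2m$ rows used at $w$ are distinct, so the product of the $m$ factors at $w$ has conditional mean at most $(1-\beta)^m$. The event $\bigcap_{w\in T}E_w$ therefore contributes at most $(1-\beta)^{km}$ to each term.

By Lemma 1.4, the complementary event has probability at most $km^2a_2^{\ell^6-1}$. By Cauchy–Schwarz and $\mathbb E_P\lambda_s=1$, it contributes at most the square root of this. Hence $\mathbb E X^m=e^{-\Omega(\ell^5)}$, and
$$\Pr[X>e^{-\ell^2}]\le e^{\ell^4}\,\mathbb EX^m=e^{-\Omega(\ell^5)}.$$
There are at most $N^{k+1}=e^{O(\ell^4)}$ choices of $(v,T)$.

*(R6).* For any two values $a,b$ of $x$, Pinsker's inequality gives
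$$I(x;w)\ge\min\{P(a),P(b)\}\,\big(P(w=0\mid a)-P(w=0\mid b)\big)^2. \tag{A.4}$$
Let $R=Pa(w)-x$, and fix all tables but that of $w$. Given $R=\rho$, let $\pi$ be the second largest probability of a value of $x$. Then $H(x\mid\rho)\le2r\sqrt\pi$, because $-t\ln t\le\min\{1-t,\sqrt t\}$. By (A.1) and (A.4), $f_\rho=I(x;w\mid\rho)$ has mean at least $8\beta\pi\ge2\beta H(x\mid\rho)^2/r^2$. If $H(x\mid R)\ge\tau$, Jensen's inequality shows that $I(x;w\mid R)$ has mean at least $2\gamma$. Apply Lemma 1.5 with $\eta=\gamma$.

*(R7).* The set $C=A\cup Pa(v)$ contains no descendant of $v$. Fix all tables but those of $v$ and $w$, which fixes the distribution of $C$. Fix a configuration $c$ and put $t=e^{-\ell^4}$. Except with probability $O(t^\kappa)$, both $P(v=0\mid c)$ and $P(v=1\mid c)$ are at least $t$.

The number $P(w=0\mid v=0,c)$ is an average of entries from at most $r^{\ell^3}$ rows of $w$, with weights independent of that table. None of these rows enters $P(w=0\mid v=1,c)$. Condition on everything except the heaviest row. Except with probability $O(t^\kappa)$, the two numbers differ by at least $r^{-\ell^3}t$. Then (A.4) gives $I(v;w\mid c)\ge t^4$.

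By the averaging bound, $I(v;w\mid C)\ge t^4/2>2e^{-\ell^5}$, except with probability $O(t^\kappa)$. There are at most $N^22^{\ell^3}$ choices of $(v,w,A)$.

A union bound over all the cases completes the proof. □

### A.3 Correctness Proof of *Peel*

From now on, assume the conclusions of Proposition 1.1. Call a partial run *sound* if every node eliminated so far was a pseudo-sink, and every flat one was a sink. The next three lemmas concern sound runs.

In a sound run, blankets only shrink. If $v\notin B_W(u)$, eliminating $u$ changes neither the children of $v$ nor the families of $v$ and its children. So the blanket of $v$, the value $H(v\mid W-v)$, and whether $v$ is a sink or a pseudo-sink are all as they were at the latest call to *Ready*$(v)$.

**Lemma 1.6** *PseudoSink*$(v,B_W(v))$ returns true exactly when $v$ is a pseudo-sink.

*Proof:* We first show that a call whose set $F$ is the span of a tower $y_1,\dots,y_k$ of $G$ lists the base $Z$. Put
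$$i=\min\{k,\max\{0,D-|Z|\}\},\qquad Z'=Z\cup\{y_1,\dots,y_i\}.$$
Either $Z'=Z$ or $|Z'|\le D$, so it suffices to obtain $Z'$ as $F-U$ or $C-U$. If $k-i\le K$, take $U=F-Z'$.

Otherwise $|Z'|\ge D$, and we take $U=\{y_{i+1},\dots,y_{i+K}\}$. While $C\supseteq Z'\cup U$, property (R4) prevents the deletion of any member of $Z'$, so this inclusion persists. If $C$ has any other member, its last member $y$ satisfies $C-y\subseteq Pa(y)$, and (R1) shows that the loop has not ended. So the loop ends with $C-U=Z'$.

If $v$ is a pseudo-sink, the answer is true by Lemma 1.1. Suppose it is not. If $F=B_W(v)$ is not solid, it enters the pool through $U=\emptyset$. Otherwise Lemmas 1.2 and 1.3 give a non-solid $Z$, with $v\in Z\subseteq F$, that is the base of a tower of $G$. The span of this tower is $F$ or the final blanket of an eliminated non-sink. That node was not flat, so *PseudoSink* was called on its final blanket. In both cases $Z\in Pool$. □

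**Lemma 1.7** Every damaged node $y$ has $d(y)\le\ell^3$.

*Proof:* Put $L=\ell^2$, and note that $|\Phi(F)|\le|F|\ln r$. We show that after $t$ eliminations, every damaged $y$ with $|Fam_W(y)|>L$ satisfies:

(a) $Pa_W(y)=Fam_W(y')$ for some damaged $y'$;

(b) $H(y\mid Pa_W(y))\ge h_y+\gamma/2$;

(c) $\Phi(Fam_W(y))\le L\ln r+tN\varepsilon$.

Initially no node is damaged. Suppose the claims hold and $x=w_0$ is eliminated next. Let $w_1<\dots<w_n$ be its children, and let $F_j=Fam_W(w_j)$ before the elimination. The claims persist for nodes that are not children of $x$, since neither their families nor those of the corresponding $y'$ contain $x$.

Consider $y=w_a$ with $a\ge1$ and $|F_a-x|>L$. The node $x$ is not flat, and its blanket $F_n$ has more than $L$ members. Since it passed step 4 of *Ready*,
$$H(x\mid S)>h_x-\varepsilon\ge\tau\qquad\text{for all }S\subseteq F_n-x. \tag{A.5}$$

We first observe that *if $|F_0|>L$, then $x$ is damaged*. Suppose it is not. Then $w_1$ is undamaged too, since otherwise (a) would apply to $w_1$, with $y'=x$. By (R2) and (R6),
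$$H(x\mid F_1-x)=H(x\mid Pa(x))-I(x;w_1\mid Pa(x))<h_x+\varepsilon-\gamma.$$
This contradicts (A.5).

*Claim (a).* If $a\ge2$, take $y'=w_{a-1}$, which is damaged after the elimination. If $a=1$, then $|F_0|=|F_1-x|>L$, so $x$ is damaged. The new parent set of $y$ is $Pa_W(x)$, so the node $x'$ supplied by (a) serves as $y'$.

*Claim (b).* If $y$ was already damaged, (b) held before, and losing a parent cannot lower the entropy. Otherwise (A.5), (R6) and (R2) give
$$H(y\mid Pa(y)-x)=H(y\mid Pa(y))+I(x;y\mid Pa(y)-x)>h_y-\varepsilon+\gamma.$$

*Claim (c).* Let $i\le a$ be largest such that $|F_i|\le L$ or $w_i$ was already damaged. It exists by the observation above, and $\Phi(F_i)\le L\ln r+tN\varepsilon$. For $i<j\le a$, the node $w_j$ was undamaged and has at least $L$ parents. So (R2) gives
$$\Phi(F_j)-\Phi(F_{j-1})=H(w_j\mid Pa(w_j))-h_{w_j}<\varepsilon.$$
By (A.5), also
$$\Phi(F_a-x)-\Phi(F_a)=h_x-H(x\mid F_a-x)<\varepsilon.$$
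There are at most $N$ increments in all, which proves (c) for $t+1$.

Now let $y$ be damaged, with $s=|Fam_W(y)|>L$. Follow (a) for $s-L$ steps, down to a family of size $L$. The chain rule and (b) give
$$\Phi(Fam_W(y))\ge-L\ln r+(s-L)\gamma/2.$$
Comparing with (c), where $tN\varepsilon\le1$, yields $s\le L+(2/\gamma)(2L\ln r+1)\le\ell^3$. Just after $y$ loses its first parent, $|Fam_W(y)|=d(y)$. The lemma follows. □

**Lemma 1.8** For a flat node $v$, *Ready*$(v)$ returns true exactly when $v$ is a sink of $G_W$.

*Proof:* By (R3), $d(v)\ge\ell^6$, so $v$ is undamaged by Lemma 1.7. If $v$ is a sink, then $H(v\mid W-v)=H(v\mid Pa(v))$, and (R2) applies.

Otherwise let $w$ be its first child in $W$, and put $A=Pa_W(w)-v$. All members of $A$ precede $w$, so none descends from $v$ in $G_W$. By Lemma 1.1, none does in $G$. By Lemma 1.7, either $w$ is undamaged or $d(w)\le\ell^3$. So (R7) and (R2) give
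$$H(v\mid W-v)\le H(v\mid Pa(v))-I(v;w\mid A\cup Pa(v))<h_v-e^{-\ell^5}.\qquad\square$$

**Proposition 1.2** *Peel* returns a DAG equivalent to $G$.

*Proof:* By Lemmas 1.6 and 1.8, a sound run stays sound. It remains to show that a sink $v$ of $G_W$ is always ready. For a flat sink this is Lemma 1.8.

A non-flat sink has $H(v\mid W-v)=H(v\mid Pa_W(v))\ge H(v\mid Pa(v))$. It passes step 2 by (R1), step 3 by (R3), step 4 by (R2), and step 5 by Lemma 1.6. So the run finishes, and Lemma 1.1 applies. □

### A.4 Complexity Analysis for *Peel*

The output has $M$ arcs, so *Ready* is called $N+M$ times. Call an invocation *expensive* if it reaches step 3. The initial calls, and the calls caused by eliminating non-flat nodes, number at most $N+N\ell^8$.

Every other call to *Ready*$(v)$ follows the elimination of a flat child of $v$. Flat nodes are undamaged. So by (R3) and (R5), the call is not expensive while $v$ has at least $\ell^3$ flat children in $W$. At most $\ell^3$ of these calls per node are therefore expensive. In total there are $N\ell^{O(1)}$ expensive calls.

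One call to *PseudoSink* has $|F|\le\ell^8$ and uses $2^D\ell^{O(1)}=N^{o(1)}$ tests. This holds for both kinds of test, since the chain rule gives $H(x\mid C)$ from $|C|+1$ CI tests.

*Threshold tests.* A set $A\subseteq W-v$ meets $B_W(v)$ exactly when $I(v;A\mid W-A-v)>0$. Search a balanced binary tree over $W-v$ depth first, entering only subtrees that meet the blanket. If the blanket has $b$ members besides $v$, at most $\min\{2^i,b\}$ subtrees are entered at depth $i$. The search thus costs $O(1+b\log(2N/b))$ tests.

The values of $b$ for the eliminated nodes sum to $M$. By concavity, their searches cost $O(N+M\log(N^2/M))$ in total. Each truncated search in step 3 costs $\ell^{O(1)}$. Flatness and the remaining comparisons cost $O(N+M)$. Adding the expensive calls gives the stated bound.

*CI tests.* By the chain rule, $N^2$ tests give all the values $H(v)$ and $H(v\mid V-v)$. When $u$ is eliminated, its blanket is found from the tests $I(u;v\mid W-u-v)$. There are $\binom N2$ of these over the whole run. They also update the entropies, because
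$$H(v\mid W-u-v)=H(v\mid W-v)+I(u;v\mid W-u-v).$$

In step 3, test the candidates for $B_W(v)$ one at a time, and permanently discard each that gives zero. This is valid because blankets only shrink. There are fewer than $N^2$ zero answers in total, and at most $\ell^8$ nonzero answers per expensive call. The total is at most $\frac52N^2+N^{1+o(1)}\le3N^2$. This completes the proof of Theorem 1. □

### A.5 Correctness and Complexity of *DPS*

*Proof of Theorem 2:* The draft uses $2\binom N2$ tests, so the total is at most $4N^2$.

Each completed phase eliminates all the nodes, and hence yields an I-map. By faithfulness, an I-map contains the skeleton of $G$. Suppose it has no additional edge. A set that separates two nonadjacent nodes in the I-map also separates them in $G$. In either graph, a common neighbor is a collider between them exactly when it lies outside this set. So the v-structures agree as well.

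Therefore *DPS* is correct whenever one of its two phases is. Proposition 2.1 in Appendix B gives (a), and Theorem 1 gives (b). □

### A.6 Proof of the Lower Bounds

*Proof of Theorem 3:* Fix the ordering.

(a) Give the learner the vector $m\in[0,1]^N$ of marginals for free. For $a<b$, let $G_{ab}$ have the single arc $a\to b$. Under $G_{ab}$, the coordinates other than $m_b$ are independent and uniform. Also $m_b=m_aq_1+(1-m_a)q_0$, with $q_0,q_1$ independent and uniform. So $m$ has density at most 2.

Every CI test on a pair other than $\{a,b\}$ returns zero. Suppose the learner makes at most $Q$ tests. Fix $m$ and the learner's coins, and consider the run in which all tests on pairs return zero. Success on $G_{ab}$ requires that this run either tests $\{a,b\}$ or outputs it as the only edge. At most $Q+1$ pairs qualify. Integrating over $m$ and the coins, and summing over pairs, gives $\frac12\binom N2\le2(Q+1)$.

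(b) Let $n=\binom N2$ and $k=\lceil M/2\rceil$. There are $\binom nk\ge(n/k)^k$ DAGs with $k$ arcs that respect the ordering, and their skeletons are distinct. For fixed coins, $Q$ one-bit tests allow at most $2^Q$ outputs. So the success probabilities sum to at most $2^Q$, and $2^Q\ge\frac12(n/k)^k$. □

## Appendix B: Monotone DAG-Faithfulness

Let $Open(x,y\mid C)$ be the set of paths between $x$ and $y$ that are open given $C$. Cheng *et al.* call a faithful model **monotone DAG-faithful** if
$$Open(x,y\mid C')\subseteq Open(x,y\mid C)\quad\text{implies}\quad I(x;y\mid C')\le I(x;y\mid C).$$
The substance of the next result is due to Chickering and Meek (2006). We include a proof for our form of the draft.

**Proposition 2.1** For a monotone DAG-faithful model, the draft is equivalent to $G$.

*Proof:* We first show that every path $x-z-y$ with nonadjacent ends is a v-structure. Suppose $z$ is a non-collider. Any set separating $x$ from $y$ contains $z$. Write one such set as $C\cup\{z\}$, with $z\notin C$. The path is open given $C$, so the chain rule gives
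$$I(x;z\mid C)-I(x;z\mid C\cup\{y\})=I(x;y\mid C)>0.$$
No path from $x$ to $z$ that is open given $C$ passes through $y$, since its part from $x$ to $y$ would be open given $C\cup\{z\}$. So all such paths remain open given $C\cup\{y\}$. This contradicts monotonicity.

It follows that every proper ancestor of a node is a parent, and that any two children of a node are adjacent. Marginally dependent nodes have a common ancestor, possibly one of the two, so they are adjacent. The counts used in the draft are therefore the degrees in the skeleton.

In a v-structure $x\to z\leftarrow y$, every neighbor of $x$ other than $z$ is adjacent to $z$, while $y$ is adjacent to $z$ and not to $x$. So $z$ has larger degree than $x$, and likewise than $y$. Orienting the skeleton by increasing degree, with ties broken as in the draft, thus gives a DAG equivalent to $G$. The draft always eliminates a sink of this DAG, and so returns it. □
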